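# Rate-optimal Monte Carlo error estimation for multivariate reversible Markov chains with a spectral gap

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We construct an estimator of the $p\times p$ Monte Carlo covariance $H_0$ which is asymptotically conservative, in the sense of Kosorok (1998), for every stationary, irreducible, reversible chain with $H_0$ finite. When the relaxation time is at most $\tau$ and linear combinations of the output have uniformly bounded standardized moments of some order $r>2$, we bound its finite-sample error in all directions at once. The estimator knows neither $\tau$ nor $r$, and a lower bound matches its rate up to constants, provided the moment bound is at least $2\sqrt r$. In particular, for positive semidefinite kernels and fixed small $\epsilon$, the worst-case run length needed for an estimate between $H_0$ and $(1+\epsilon)H_0$ is of order $p\tau^{2+2/(r-2)}$.

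Keywords: Initial sequence estimators, Markov chain Monte Carlo, Median of means, Minimax rates, Relaxation time.

## 1 Introduction

A Markov chain Monte Carlo (MCMC) average is of little use without an assessment of its error. Let $\{X_i,i\ge1\}$ be a stationary, irreducible, reversible Markov chain with kernel $P$ and stationary distribution $\pi$, and suppose that we observe square integrable vectors $\beta_i=g(X_i)\in\Re^p$. Their mean $\mu$ is estimated by $\hat\mu_n\equiv n^{-1}\sum_{i=1}^n\beta_i$. The error is described by

$$H_0\equiv\lim_{n\to\infty}n\,\mathrm{var}[\hat\mu_n],$$

which we assume to be finite.

Extending the initial sequence method of Geyer (1992), Kosorok (1998) proposed three estimators $\widehat H_j$. His Theorem 2 states that $\liminf_n u^T\widehat H_ju\ge u^TH_0u$ for each $u$. It does not say how long the run must be, or by how much $H_0$ is overestimated. It also needs a nondegeneracy condition, as we show in Section 2.

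Dai and Jones (2017) and Banerjee and Vats (2024) later gave estimators whose determinants are asymptotically conservative. Under further conditions and for fixed $p$, strong consistency is known for window and batch means estimators (Vats et al, 2018, 2019) and for moment least squares estimators (Song and Berg, 2023). Finite-sample bounds for scalar output are given by Gyori and Paulin (2012) and Moulines et al (2025). Pengel et al (2024) obtain sufficient run lengths, polynomial in the dimension, under drift and minorization conditions. Kook and Zhang (2024) treat the different problem of estimating $\mathrm{var}[\beta_1]$.

Our goal is to determine the order of the run length at which a conservative estimate, too large by a factor of at most $1+\epsilon$, becomes possible. Consider positive semidefinite kernels with relaxation time at most $\tau$, and output with standardized $r$'th moments bounded as in (A2) below. Let $\omega\in[1,\tau]$ bound the ratio of $\tau$ to the smallest integrated autocorrelation time of a linear combination of the output. For small $\epsilon$, and a moment bound of at least $2\sqrt r$, the answer is

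$$n\asymp p\tau\left\{\epsilon^{-2}\log(1/\epsilon)+\omega^{r/(r-2)}\,\epsilon^{-\max\{2,\;r/(r-2)\}}\right\}.\tag{1}$$

For fixed $\epsilon$, a multiple of $p$ relaxation times therefore suffices when all directions are comparably slow. Without that restriction, four moments require order $p\tau^3$ steps. A single estimator attains (1) without knowing $\tau$, $\omega$, $r$ or the moment bound. To our knowledge, neither half of (1) is in the literature.

Several ingredients are borrowed. Positivity of grouped autocovariances is Geyer's idea. Choosing a truncation point by thresholding autocorrelations follows Politis (2003). Fitting a matrix to directional medians is the method of Lugosi and Mendelson (2019) and Mendelson and Zhivotovskiy (2020) for independent data. Uniformity over directions comes from the Gaussian smoothing argument of Catoni and Giulini (2017); see also Abdalla and Zhivotovskiy (2022) and Oliveira and Rico (2022).

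Section 2 describes the autocovariance structure that we use. The estimator and the main theorem are in Section 3, and the lower bound is in Section 4. Proofs are collected in Section 5.

## 2 Multivariate Markov chains and dyadic autocovariance sums

For symmetric matrices, write $A[u]\equiv u^TAu$, and $A\le B$ if $A[u]\le B[u]$ for all $u$. Let $G_k\equiv\mathrm{cov}[\beta_1,\beta_{1+k}]$. By the spectral theorem (see Kipnis and Varadhan, 1986), there is a positive semidefinite matrix measure $F$ on $[-1,1)$ with

$$G_k=\int\lambda^k\,dF,\qquad H_0=\int\frac{1+\lambda}{1-\lambda}\,dF,\qquad J\equiv H_0+G_0=\int\frac{2}{1-\lambda}\,dF.$$

For $m\in\mathcal D\equiv\{1,2,4,\ldots\}$, define

$$T_m\equiv G_0+2\sum_{k=1}^{2m-1}G_k+G_{2m},\qquad D_m\equiv T_{2m}-T_m.$$

The finite-sample results use the following conditions, in which $\tau\ge2$, $2<r<\infty$, $\kappa\ge1$ and $1\le\omega\le\tau$.

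**(A1)** The norm of $P$ on the mean zero functions in $L^2(\pi)$ is at most $\rho\equiv1-1/\tau$.

**(A2)** $G_0$ is positive definite, and $\|u^T(\beta_1-\mu)\|_r\le\kappa\,G_0[u]^{1/2}$ for all $u$.

**(A3)** $\tau G_0\le\omega J$.

Condition (A3) always holds with $\omega=\tau$. If $P$ is positive semidefinite, as it is for lazy chains and random scan Gibbs samplers, then $H_0\ge G_0$ and hence $J\le2H_0$.

LEMMA 1 *We have $T_1\ge0$, $D_m\ge0$ and $T_m\to H_0$. Under (A1), we also have $J\le2\tau G_0$ and*

$$H_0-T_m\le e^{-2m/\tau}H_0,\qquad H_0-T_{2m}\le\frac{D_m}{e^{2m/\tau}-1}.$$

A simple example shows why we will truncate separately in each direction. Kosorok's estimators stop before the first $j\ge1$ for which the sample version of $G_{2j}+G_{2j+1}$ is not positive definite. Let the first coordinate of $\beta_i\in\Re^2$ be standard Gaussian white noise. Let the second be an independent Gaussian AR(1) process with variance 1 and autocorrelation $1/2$.

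By the central limit theorem, the $(1,1)$ entry of the sample version of $G_2+G_3$ is negative with probability tending to $1/2$. On this event the estimators reduce to the sample version of $G_0+2G_1$. Its $(2,2)$ entry tends to 2, whereas that of $H_0$ is 3. Conservativeness thus fails with probability at least $1/2$.

## 3 A Monte Carlo error estimator

Fix an integer $K\ge p$, and divide the first $KN$ observations into $K$ consecutive segments of length $N\equiv\lfloor n/K\rfloor$. Let $\widehat G_k^{(i)}$ be the symmetrized lag $k$ sample autocovariance of segment $i$. It is centered at the mean of that segment, has divisor $N$, and is zero for $k\ge N$. Define $\widehat T_m^{(i)}$ and $\widehat D_m^{(i)}$ by substitution. With "med" denoting the $\lceil K/2\rceil$'th smallest of $K$ numbers, put

$$\hat v(u)\equiv\mathop{\rm med}_i\widehat G_0^{(i)}[u],\qquad\hat t_m(u)\equiv\mathop{\rm med}_i\widehat T_m^{(i)}[u],\qquad\hat d_m(u)\equiv\mathop{\rm med}_i\widehat D_m^{(i)}[u].$$

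Next define running maxima and thresholds,

$$\hat h_m(u)\equiv\max\Big\{0,\max_{l\in\mathcal D,\,l\le m}\hat t_l(u)\Big\},\qquad\theta_m(u)\equiv m\sqrt{\frac{\hat v(u)\{\hat v(u)+\hat h_m(u)\}}{N}}.$$

Let $\hat m(u)$ be the least $m\in\mathcal D$ such that $\hat d_l(u)\le\theta_l(u)$ for every $l\in\mathcal D$ with $l\ge m$. It exists because $\hat d_l=0$ when $2l\ge N$. The *directional estimator* of $H_0[u]$ is

$$\hat h(u)\equiv\hat h_{2\hat m(u)}(u).$$

To obtain a matrix, take the least $t\ge0$ for which some symmetric $A$ satisfies

$$\hat h(u)\le A[u]\le\hat h(u)+t\{\hat h(u)+\hat v(u)\}\quad\text{for all }u.\tag{2}$$

If (2) is feasible for some $t$, compactness shows that the minimum is attained, and the corresponding matrices form a compact convex set. Let $\widehat H$ be the centroid of that set within its affine hull. If (2) is never feasible, let $\widehat H\equiv2N\sum_i\widehat G_0^{(i)}$. The sets involved are semialgebraic in the data, so $\widehat H$ is measurable.

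Since $|\widehat G_k^{(i)}[u]|\le\widehat G_0^{(i)}[u]$, we have $\widehat H[u]\ge\hat h(u)\ge0$ in both cases. Thus $\widehat H$ is always positive semidefinite. It is also equivariant under invertible affine maps of the output.

Our first result needs none of (A1)–(A3), and it covers the example of Section 2.

THEOREM 1 *For a stationary, irreducible, reversible chain with $G_0$ and $H_0$ finite, and for fixed $p$ and $K$,*

$$\liminf_{n\to\infty}\lambda_{min}(\widehat H-H_0)\ge0\quad\text{almost surely.}$$

For the main result, let $\alpha\equiv\min\{1/2,\,1-2/r\}$ and

$$\Delta(N)\equiv\sqrt{\frac{\tau\log(e+N/\tau)}{N}}+\left(\frac{\tau\,\omega^{r/(r-2)}}{N}\right)^{\alpha}.$$

THEOREM 2 *There are constants $c_0,C>0$, depending only on $r$ and $\kappa$, with the following property. Let a stationary reversible chain satisfy (A1)–(A3), let $K\ge p$, and suppose that $\Delta(N)\le c_0$. Then, with probability at least $1-e^{-K}$,*

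$$H_0-C\Delta(N)J\le\widehat H\le H_0+C\Delta(N)J,$$

*and $|\hat h(u)-H_0[u]|\le C\Delta(N)J[u]$ for all $u\in\Re^p$ simultaneously.*

The only input is $K$, which sets the confidence level. For any given $u$, even one chosen from the data, $\hat h(u)$ can be computed in $O(np+n\log n)$ operations. We do not know a polynomial-time algorithm for the fit (2), and the constants in our proofs are far too large for numerical use.

## 4 The necessary run length

Let $\mathcal C$ be the class of stationary, irreducible, reversible chains and functions $g$ for which (A1)–(A3) hold and $P$ is positive semidefinite. By an estimator we mean any measurable symmetric matrix valued function of $\beta_1,\ldots,\beta_n$. It may depend on $\tau,\omega,r,\kappa$.

THEOREM 3 *Let $\kappa\ge2\sqrt r$ and $n\ge p\tau$. Put $\epsilon_n\equiv c\min\{1,\Delta(n/p)\}$, where $c>0$ is a small absolute constant. For every estimator $\widetilde H$, there is a member of $\mathcal C$ for which*

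$$(1-\epsilon_n)H_0\le\widetilde H\le(1+\epsilon_n)H_0$$

*fails with probability at least $1/4$.*

The two terms of $\Delta$ come from different examples. The first arises for Gaussian output, and its logarithm is analogous to the one familiar from estimating analytic densities (Golubev and Levit, 1996). The second arises from rare states at which the chain remains for about $\tau$ steps.

COROLLARY 1 *Let $\kappa\ge2\sqrt r$. Let $n^*(\epsilon)$ be the least $n$ for which some estimator satisfies*

$$\Pr\{H_0\le\widetilde H\le(1+\epsilon)H_0\}\ge4/5$$

*throughout $\mathcal C$. For $\epsilon$ below an absolute constant, $n^*(\epsilon)$ has the order given in (1), with constants depending only on $r$ and $\kappa$. This order is attained by $\widehat H/(1-\epsilon/3)$ with $K=p+1$.*

## 5 Proofs

Throughout, $C$ and $c$ are positive constants depending at most on $r$ and $\kappa$. We write

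$$\eta\equiv(\tau/N)^{1/2},\qquad x\equiv m/\tau.$$

*Proof of Lemma 1.* Summing a geometric series gives

$$T_m=\int\frac{1+\lambda}{1-\lambda}(1-\lambda^{2m})\,dF,\qquad D_m=\int\frac{1+\lambda}{1-\lambda}\lambda^{2m}(1-\lambda^{2m})\,dF.$$

Under (A1), $F$ is carried by $[-\rho,\rho]$, where $\lambda^{2m}\le e^{-2x}$. All the assertions follow by comparing integrands and by monotone convergence. □

*Proof of Theorem 1.* Sums over a segment are differences of ergodic sums, so almost surely $\widehat G_k^{(i)}\to G_k$ for all $i$ and $k$. On this event, for each fixed $l$ and uniformly over unit vectors $u$,

$$\hat t_l(u)\to T_l[u],\qquad\hat d_l(u)\to D_l[u],\qquad\theta_l(u)\to0.$$

Fix $m\in\mathcal D$. If $2\hat m(u)\ge m$, then $\hat h(u)\ge\hat t_m(u)=T_m[u]+o(1)$. Otherwise $D_l[u]\le o(1)$ for $2\hat m(u)\le l<m$, and so

$$\hat h(u)\ge T_{2\hat m(u)}[u]-o(1)\ge T_m[u]-o(1).$$

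These bounds are uniform in $u$. Hence $\liminf_n\lambda_{min}(\widehat H-T_m)\ge0$, and we let $m\to\infty$. □

The proof of Theorem 2 rests on three further lemmas, all of which assume (A1). The first is a standard consequence of interpolation.

LEMMA 2 *(a) Let $U$ and $V$ be functions of $\{X_s,s\le t\}$ and $\{X_s,s\ge t+d\}$, in either order, where $d\ge0$. For $2\le q<\infty$ and $q'=q/(q-1)$,*

$$|\mathrm{cov}[U,V]|\le2\rho^{2d/q}\|U\|_{q'}\|V\|_q.$$

*(b) Let $\xi_1,\ldots,\xi_4$ be centered, each a function of the chain on an interval of at most $\tau$ times. If the union of the intervals has diameter $d$, then the fourth cumulant satisfies*

$$|\mathrm{cum}(\xi_1,\ldots,\xi_4)|\le Ce^{-d/(6\tau)}\prod_i\|\xi_i\|_4.$$

*Proof.* Let $\Pi$ denote expectation under $\pi$. The operator $P^d-\Pi$ has norm at most $\rho^d$ on $L^2$, and at most 2 on $L^1$ and $L^\infty$. By the Riesz–Thorin theorem, its norm on $L^q$ and on $L^{q'}$ is at most $2\rho^{2d/q}$. Conditioning on $X_t$ and $X_{t+d}$ gives (a).

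For $d\le4\tau$, part (b) follows from Hölder's inequality. Otherwise a gap of at least $(d-4\tau)/3$ separates the variables into two nonempty groups. The cumulant is the covariance of the products over the two groups, minus at most three products of covariances. Each of these products has a factor which crosses the gap. Apply (a) with $q=2$ or $q=4$. □

For a centered scalar function $f$, let $J(f)$ be the value of $J$ when $g=f$. Its square root is a norm, and $\|f\|_2^2\le J(f)\le2\tau\|f\|_2^2$.

LEMMA 3 *Let $g=f$ be scalar and centered, with $J(f)\le1$ and $\tau\|f\|_r^2\le\Omega$, where $\Omega\ge1$. Suppose that $z\equiv(\eta^2\Omega^{r/(r-2)})^\alpha\le1$. Then there is $c_1>0$, depending only on $r$, such that for all $m\in\mathcal D$,*

$$E|\widehat D_m^{(1)}-D_m|\le Cx^{1/2}(\eta+ze^{-c_1x}).\tag{3}$$

*The bound with $m=1$ also holds for $E|\widehat T_1^{(1)}-T_1|$. Moreover,*

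$$E|\widehat G_0^{(1)}-G_0|\le C\eta^{2\alpha}\|f\|_r^2.\tag{4}$$

*Proof.* The hypotheses imply $\eta\le\eta\sqrt\Omega\le z\le1$. Write $y_t=f(X_t)$.

For $-\rho\le\lambda<0$, an integer $j$ and an interval $I$, splitting into at most two alternating sums gives

$$\Big|\sum_{t\in I}\lambda^{|t-j|}\Big|\le2\rho^{\mathrm{dist}(j,I)}.\tag{5}$$

For $\lambda\ge0$ the sum is at most $2/(1-\lambda)$. Consequently, every sum $S$ of at most $l$ consecutive $y_t$ satisfies

$$ES^2\le2lJ(f).\tag{6}$$

The linear map $\phi\mapsto N^{-1}\sum_{t\le N}\{\phi(X_t)-\Pi\phi\}$ has norm at most 2 on $L^1$ and at most $\sqrt2\eta$ on $L^2$. Its norm on $L^{\min(2,r/2)}$ is therefore at most $2\eta^{2\alpha}$. Taking $\phi=f^2$, and using $E\bar y^2\le2\eta^2G_0$ for the segment mean $\bar y$, proves (4).

*Step 1: centering and bias.* Let $(k_0,k_1)=(2m,4m)$ for $D_m$. For $T_1$, let $(k_0,k_1)=(0,2)$ and $m=1$. In either case $e^{-k_0/\tau}\le Ce^{-2x}$. The target is $\sum_kw_kG_k$, where

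$$w_k=1\{k_0\le k\le k_1\}+1\{k_0<k<k_1\}.$$

Define

$$Q(f,f')\equiv N^{-1}\sum_{s,t=1}^Nw_{t-s}f(X_s)f'(X_t),\qquad Q\equiv Q(f,f).$$

By (6), centering at $\bar y$ changes each sample autocovariance by at most $6/N$ in $L^1$. The estimator thus differs from $Q$ in $L^1$ by at most $C\min(m,N)/N\le C\eta x^{1/2}$. Since $G_0\le\Omega/\tau$,

$$\Big|EQ-\sum_kw_kG_k\Big|\le\sum_kw_k\frac kN\rho^kG_0\le C\eta^2\Omega x^2e^{-2x}\le Czx^{1/2}e^{-x}.$$

It remains to bound $E|Q-EQ|$ by the right side of (3).

*Step 2: the Gaussian part, for $r\ge4$.* Write $Q=y^TWy$ with $W_{st}=(w_{t-s}+w_{s-t})/(2N)$, and let $\Sigma=\mathrm{var}[y_1,\ldots,y_N]$. Then

$$\mathrm{var}[Q]=2\,\mathrm{tr}(W\Sigma W\Sigma)+N^{-2}\sum_{s,t,s',t'}w_{t-s}w_{t'-s'}\,\mathrm{cum}(y_s,y_t,y_{s'},y_{t'}).\tag{7}$$

The first term is at most $2\|W\Sigma\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. We have $\Sigma=\int\Sigma_\lambda\,dF$ with $\Sigma_\lambda=(\lambda^{|s-t|})$. Each row of $2NW$ is a sum of four indicators of intervals having at most $3m$ points.

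For $\lambda\ge0$, the operator norm of $\Sigma_\lambda$ is at most $2/(1-\lambda)$, so $\|W\Sigma_\lambda\|_F\le C\sqrt{m/N}/(1-\lambda)$. For $\lambda<0$, (5) gives $\|W\Sigma_\lambda\|_F^2\le C(m+\tau)/N$. Integration yields

$$\|W\Sigma\|_F\le C\eta(x^{1/2}+G_0).$$

If $x\ge1$, use $G_0\le1$. If $x<1$, use $G_0\le G_0^{1/2}\le(x\Omega)^{1/2}$. Both cases give a bound of the form (3).

*Step 3: the cumulant part, for $r\ge4$.* Put $\nu=r/(2r-4)\in(1/2,1]$, so that $z=\eta\Omega^\nu$ and $1/4=(1-\nu)/2+\nu/r$. For $S$ as in (6), we have $\|S\|_r^2\le l^2\Omega/\tau$. Hölder's inequality then gives

$$\|S\|_4^2\le2l(l\Omega/\tau)^\nu.\tag{8}$$

Let $b$ be the largest element of $\mathcal D$ not exceeding $\min(m,\tau)$. Partition the $(s,t)$ lattice into dyadic squares $B_i\times B_j$ of side $b$. Subdivide each into the maximal dyadic squares on which $w_{t-s}$ is constant. The parent of such a square of side $l<b$ meets one of the lines $t-s=k_0$ and $t-s=k_1$. Hence $B_i\times B_j$ contains at most $Cb/l$ such squares of side $l$.

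The contribution of $B_i\times B_j$ to $NQ$ is therefore a sum of products $SS'$ of interval sums, with coefficients 1 or 2. By (8), these satisfy

$$\sum\|S\|_4\|S'\|_4\le C\sum_{l\in\mathcal D,\,l\le b}\frac bl\,l\,(l\Omega/\tau)^\nu\le Cb(b\Omega/\tau)^\nu.$$

At most $CN/b$ values of $i$ contribute, each with at most $Cm/b$ values of $j$. The four intervals belonging to one product from $B_i\times B_j$ and one from $B_{i'}\times B_{j'}$ have a union of diameter at least $\max\{k_0,(|i-i'|-1)b\}$. By multilinearity and Lemma 2(b), the last term of (7) is at most

$$\frac C{N^2}\cdot\frac Nb\cdot\frac\tau b\Big(\frac mb\Big)^2e^{-cx}\,b^2(b\Omega/\tau)^{2\nu}=Cz^2\Big(\frac mb\Big)^2\Big(\frac b\tau\Big)^{2\nu}e^{-cx}.$$

This is at most $Cz^2x$ when $x\le1$, and at most $Cz^2x^2e^{-cx}$ when $x>1$. This proves (3) for $r\ge4$.

*Step 4: truncation, for $r<4$.* Put $\sigma=(\Omega/\tau)^{1/2}$ and $R=\eta^{-2/r}$, so that $z=\Omega R^{2-r}$. Let $f_2$ be the centered version of $f1\{|f|>\sigma R\}$, and let $f_1=f-f_2$. Then

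$$\|f_2\|_q\le2\sigma R^{1-r/q}\quad(1\le q\le r),\qquad\|f_1\|_4\le2\sigma R^{1-r/4}.$$

It follows that $J(f_2)\le8z\le8$, that $J(f_1)\le16$, and that $\tau\|f_1\|_4^2\le4z/\eta$. Steps 2 and 3 apply to $f_1/4$, with moment order 4 and with $z/\eta\ge1$ in place of $\Omega$. This leaves $z$ unchanged, so the standard deviation of $Q(f_1,f_1)$ obeys (3).

The remainder is $Q(f_2,f)+Q(f_1,f_2)$. Each of these is an average of terms $f_2(X_t)Z$, where $Z$ depends on times at distance at least $k_0$ on one side of $t$. We have $\|Z\|_2\le C\sqrt m$ by (6), and $\|Z\|_r\le Cm\sigma$. Lemma 2(a), applied to absolute values with $q=r$, gives

$$\begin{aligned}E|f_2(X_t)Z|&\le\|f_2\|_1\|Z\|_2+2\rho^{2k_0/r}\|f_2\|_{r/(r-1)}\|Z\|_r\\&\le C\sigma R^{1-r}\sqrt m+Ce^{-x}m\sigma^2R^{2-r}\\&=C\eta\sqrt{xz}+Czxe^{-x}.\end{aligned}$$

This also obeys (3). □

The next lemma turns bounds in expectation for each direction into bounds on medians for all directions. The operator estimate in its proof is of the kind used in Chernoff bounds for Markov chains (see Lezaud, 1998).

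LEMMA 4 *There is an absolute constant $C_1$ with the following property. For $i=1,\ldots,K$, let $\{E_{ij}\}_j$ be a countable family of symmetric matrices, obtained by applying the same measurable map to segment $i$. Suppose that $\sum_jE|E_{1j}[u]|\le B[u]$ for all $u$, where $B$ is positive definite. If $K\ge p$ and $N\ge C_1\tau$, then with probability at least $1-e^{-3K}$,*

$$\#\Big\{i:\sum_j|E_{ij}[u]|>C_1B[u]\Big\}<K/2\quad\text{for every }u.$$

*Proof.* After a change of coordinates, we may take $B=I$ and consider only unit vectors $u$. Put $R_i(a,b)=\sum_j|a^TE_{ij}b|$, which is a seminorm in each argument. Polarization gives $ER_i(a,b)\le(|a|^2+|b|^2)/2$. Define

$$\chi_i(a,b)=1\{R_i(a,b)>C_1\},\qquad q(a,b)=E\chi_1(a,b)\le\frac{|a|^2+|b|^2}{2C_1}.$$

Fix $(a,b)$. The odd numbered segments of $\{X_t\}$ form a stationary Markov chain. Its transition operator $P_*$ differs from expectation by an operator of $L^2$ norm at most $\rho^N$. With $\phi=e^{100\chi_1}$, it follows that

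$$\|\phi^{1/2}P_*\phi^{1/2}\|\le E\phi+\rho^Ne^{100}\le1+e^{100}(q+\rho^N).$$

The expected product of $\phi$ over $k$ successive odd segments equals $\langle\phi^{1/2},(\phi^{1/2}P_*\phi^{1/2})^{k-1}\phi^{1/2}\rangle$. It is thus at most $\exp\{ke^{100}(q+\rho^N)\}$. The same holds for the even segments. By the Cauchy–Schwarz inequality, $Ee^{\Psi(a,b)}\le1$, where

$$\Psi\equiv50\sum_i\chi_i-Ke^{100}(q+\rho^N).$$

Let $\gamma_u$ be the law of two independent $N(u,I/K)$ vectors. With probability at least $1-e^{-3K}$, we have $\log\int e^\Psi d\gamma_0\le3K$. The Kullback–Leibler divergence $\mathrm{KL}(\gamma_u,\gamma_0)$ equals $K$. On this event, Jensen's inequality gives, for every unit $u$,

$$\int\Psi\,d\gamma_u\le\mathrm{KL}(\gamma_u,\gamma_0)+\log\int e^\Psi d\gamma_0\le4K.$$

Also $\int q\,d\gamma_u\le(1+p/K)/C_1\le2/C_1$. Choose $C_1$ so that $e^{100}(2/C_1+e^{-C_1})\le1$. Then $\sum_i\int\chi_i\,d\gamma_u\le K/10$.

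Finally, $R_i(u+\xi,b)+R_i(u-\xi,b)\ge2R_i(u,b)$, and likewise in the second argument. By symmetry, $R_i(a,b)\ge R_i(u,u)$ with $\gamma_u$ probability at least $1/4$. At most $4K/10$ indices can therefore have $R_i(u,u)>C_1$. □

*Proof of Theorem 2.* Write $L=\log(e+N/\tau)$ and $\zeta=(\eta^2\omega^{r/(r-2)})^\alpha$, so that $\Delta\equiv\Delta(N)=\eta\sqrt L+\zeta$. For small $c_0$, we have $N\ge C_1\tau$ and $\eta\le\eta\sqrt\omega\le\zeta\le1$. Lemma 3 then applies to $u^T(g-\mu)/J[u]^{1/2}$ with $\Omega=\kappa^2\omega$, and its $z$ is a constant multiple of $\zeta$.

Let $M$ be the least element of $\mathcal D$ with $M\ge\Lambda\tau L$, where the constant $\Lambda\ge\max(1,1/c_1)$ is chosen below. Put

$$b_m=\eta\max(x^{1/4},x^{3/4})+\zeta x^{1/4}e^{-c_1x/2}.$$

Over $m\in\mathcal D$, the ratios $x^{1/2}(\eta+\zeta e^{-c_1x})/b_m$ have a sum bounded by a constant. Over $m\le M$, their numerators have sum at most $C\sqrt\Lambda\,\Delta$.

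Apply Lemma 4 to each of the following three families:

- the single matrix $\widehat G_0^{(i)}-G_0$;
- the matrices $(\widehat D_m^{(i)}-D_m)/b_m$ for $m\in\mathcal D$;
- the matrix $\widehat T_1^{(i)}-T_1$, together with $\widehat D_m^{(i)}-D_m$ for $m\le M$.

An interval containing more than half of $K$ numbers contains their median. Hence, with probability at least $1-3e^{-3K}\ge1-e^{-K}$, we have for all $u$

$$|\hat v(u)-G_0[u]|\le C\zeta G_0[u],\tag{9}$$

$$|\hat d_m(u)-D_m[u]|\le Cb_mJ[u]\qquad(m\in\mathcal D),\tag{10}$$

$$|\hat t_m(u)-T_m[u]|\le C\sqrt\Lambda\,\Delta J[u]\qquad(m\in\mathcal D,\ m\le2M).\tag{11}$$

Here $C$ does not depend on $\Lambda$, and $c_0$ will be chosen after $\Lambda$. We work on this event and normalize $u$ so that $J[u]=1$. Lemma 1, (A3) and (9) give

$$1/(4\tau)\le\hat v(u)\le2\omega/\tau.$$

We first show that $\hat m(u)\le M$. Let $m\ge M$. Then $x\ge\Lambda L$, so

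$$D_m[u]\le H_0[u]-T_m[u]\le e^{-2x}\le\eta,\qquad b_m\le2\eta x^{3/4}.$$

By (10), $\hat d_m(u)\le C_2\eta x^{3/4}$, with $C_2$ independent of $\Lambda$. On the other hand, (9) and (11) give $\hat v(u)+\hat h_m(u)\ge\hat v(u)+\hat t_M(u)\ge1/2$ for small $c_0$. Hence $\theta_m(u)\ge\eta x/3$. Taking $\Lambda\ge(3C_2)^4$ ensures that $\hat d_m(u)\le\theta_m(u)$, as required.

We next bound the omitted tail. For $m\le M$, (9) and (11) give $\hat v(u)+\hat h_m(u)\le2$, and so $\theta_m(u)\le2\eta\sqrt\omega\,x\le2\zeta x$. By (10) and the definition of $\hat m=\hat m(u)$,

$$D_m[u]\le C\zeta(x^{1/4}+x)\qquad(\hat m\le m\le M).\tag{12}$$

Let $m_1$ be the least element of $\mathcal D$ with $m_1\ge\max(\hat m,\tau)$. Then $m_1\le M$, and Lemma 1 gives

$$H_0[u]-T_{2\hat m}[u]\le\sum_{m\in\mathcal D,\ \hat m<m\le m_1}D_m[u]+\frac{D_{m_1}[u]}{e^{2m_1/\tau}-1}.$$

The sum is empty unless $m_1<2\tau$, in which case (12) bounds it by $C\zeta$. The last term is also at most $C\zeta$, by (12) and $m_1\ge\tau$. Combining this with (11) and $0\le T_m\le H_0$, we obtain

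$$|\hat h(u)-H_0[u]|\le C_3\Delta J[u]\quad\text{for all }u.$$

For small $c_0$, it follows that $J[u]/2\le\hat h(u)+\hat v(u)\le2J[u]$. Thus $A=H_0+C_3\Delta J$ satisfies (2) with $t=4C_3\Delta$. By the minimality of $t$,

$$\hat h(u)\le\widehat H[u]\le\hat h(u)+8C_3\Delta J[u],$$

which completes the proof. □

The proof of Theorem 3 uses a standard testing argument of Fano type.

LEMMA 5 *Suppose that $\mathcal C$ contains models indexed by $v=0$ and by the unit vectors $v$. Let their data laws be $\Pr_v$, and let their Monte Carlo covariances satisfy $H^{(v)}=H^{(0)}+d\,vv^T\le hI$, where $d>0$. If $\mathrm{KL}(\Pr_v,\Pr_0)\le p/20$ for all $v$, then the conclusion of Theorem 3 holds with $d/(3h)$ in place of $\epsilon_n$.*

*Proof.* Take a maximal set of unit vectors $v_1,\ldots,v_k$ with $|v_i^Tv_j|\le1/2$ for $i\ne j$, and put $v_0=0$. The sets $\{v:|v^Tv_j|>1/2\}$ cover the sphere, and each has normalized measure at most $2e^{-p/8}$. Hence $2k\ge e^{p/8}$.

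The matrices $H^{(v_j)}$ are at least $3d/4$ apart in operator norm. The events $A_j$ that $\widetilde H$ is within $d/3$ of $H^{(v_j)}$ are therefore disjoint. If the conclusion fails, then $\Pr_{v_j}(A_j)>3/4$ for every $j$. Some $j\ge1$ then has $\Pr_0(A_j)\le1/(4k)$. Applying the data processing inequality to the indicator of $A_j$ gives

$$\mathrm{KL}(\Pr\nolimits_{v_j},\Pr\nolimits_0)\ge\tfrac34\log(4k)-\log2\ge\tfrac12\log(2k)\ge p/16,$$

a contradiction. □

*Proof of Theorem 3.* For centered Gaussian laws with covariances $A,B\ge I$, the sum of the two divergences is $\frac12\mathrm{tr}\{(A-B)A^{-1}(A-B)B^{-1}\}$. Consequently,

$$\mathrm{KL}\{N(0,A),N(0,B)\}\le\tfrac12\|A-B\|_F^2.\tag{13}$$

Put $y=n/(p\tau)\ge1$. It suffices to treat the two terms of $\Delta(n/p)$ separately.

*The first term.* Let $\ell=\max\{1,\lfloor(\log y)/5\rfloor\}$, and consider the polynomial

$$\varphi(s)=\sum_{i=\ell}^{2\ell}\binom{2\ell}is^i(1-s)^{2\ell-i}=\sum_{j=\ell}^{2\ell}e_js^j.$$

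Expanding shows that $\sum_j|e_j|\le9^\ell$. Put $\lambda_j=2^{-j/\ell}\le1/2$ and

$$a_k=\varphi(2^{-|k|/\ell})=\sum_je_j\lambda_j^{|k|}.$$

Since $\varphi$ is a binomial tail probability, $0\le a_k\le1$, $a_0=1$, and $a_k\ge1/2$ for $|k|\le\ell$. Thus $\bar a\equiv\sum_{k\in\mathbb Z}a_k\ge\ell$ and $\sum_ka_k^2\le\bar a$. Set $\delta=(y\bar a)^{-1/2}/9$. By the choice of $\ell$, we have $\delta\le9^{-\ell}$.

Let $Z^{(0)}$ be standard Gaussian white noise in $\Re^p$. For $\ell\le j\le2\ell$, let $Z^{(j)}$ be Gaussian AR(1) processes with autocorrelations $\lambda_j$ and standard normal marginals, all of these processes being independent. Jointly they form a reversible chain. Its eigenfunctions are the Hermite polynomials, and its nontrivial spectrum lies in $[0,1/2]$. Define

$$g_v=Z^{(0)}+\sum_j\big(9^{-\ell}|e_j|I+\delta e_jvv^T\big)^{1/2}Z^{(j)}.$$

Its lag $k$ autocovariance exceeds that of $g_0$ by $\delta a_kvv^T$, and $G_0\le3I$.

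Now slow this chain down: at each time it takes a step with probability $2/\tau$, and otherwise stays put. The new kernel is positive semidefinite and satisfies (A1). Slowing multiplies $J$ by $\tau/2$, so $J\ge\tau G_0$ and (A3) holds. The marginals are Gaussian, so (A2) holds. In the notation of Lemma 5, we may take

$$h=6\tau,\qquad d=\delta\{\tau(\bar a+1)/2-1\}\ge\delta\tau\bar a/2.$$

Revealing the step times, whose law does not depend on $v$, can only increase the divergence. Given these times, the data consist of $n_1$ consecutive values of the original Gaussian process, where $En_1\le3n/\tau$. Because of $Z^{(0)}$, their covariance matrix is at least $I$. By (13),

$$\mathrm{KL}(\Pr\nolimits_v,\Pr\nolimits_0)\le\frac{3n}{2\tau}\delta^2\bar a=\frac p{54}.$$

Since $d/h\ge c\sqrt{\ell/y}\ge c\sqrt{\log(e+y)/y}$, Lemma 5 gives the first term.

*The second term.* Put $q_0=\omega^{-r/(r-2)}/2$. Let $q=q_0$ if $r\ge4$, and $q=\min(q_0,1/y)$ if $r<4$. Under $\pi$, the state $(S,Z)$ consists of a Bernoulli variable $S$ with mean $q$ and an independent $Z\sim N(0,I)$.

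Define the mean holding time $\sigma$ to be $\tau/\omega$ when $S=0$ and $\tau$ when $S=1$. With probability $1/\sigma$, the chain draws a new state from the distribution $\pi^*$ with $d\pi^*\propto d\pi/\sigma$. Otherwise it stays put. This kernel is reversible and irreducible. It is positive semidefinite, because

$$\langle f,Pf\rangle=E_\pi[(1-1/\sigma)f^2]+E_\pi[1/\sigma](E_{\pi^*}f)^2.$$

It satisfies (A1), because

$$\langle f,(I-P)f\rangle=E_\pi[(f-E_{\pi^*}f)^2/\sigma]\ge\mathrm{var}_\pi[f]/\tau.$$

Set $\delta=\min\{1,(yq)^{-1/2}\}/5$ and $V=I+\delta vv^T$. Define $g_v=Z$ when $S=0$, and $g_v=q^{-1/r}V^{1/2}Z$ when $S=1$. Then $G_0\ge I$, and for unit $u$,

$$\|u^Tg_v\|_r\le(1+2^{r/2})^{1/r}\sqrt r\le2\sqrt r.$$

This gives (A2). By symmetry in $Z$, we have $P^kg_v=(1-1/\sigma)^kg_v$. Hence $J=2E_\pi[\sigma g_vg_v^T]$, which gives (A3), and

$$H^{(v)}=(1-q)(2\tau/\omega-1)I+q^{1-2/r}(2\tau-1)V.$$

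In Lemma 5 we may therefore take $h=6\tau/\omega$, and $d\ge\delta\tau q^{1-2/r}$.

Reveal the labels $S$ and the times of new draws. Their law does not depend on $v$. The expected number of draws with $S=1$, counting the initial state, is $q+(n-1)q/\tau\le2nq/\tau$. By (13), the divergence is at most $nq\delta^2/\tau\le p/25$. Finally,

$$\frac dh\ge c\,\delta\,(q/q_0)^{1-2/r}\ge c\min\Big\{1,\big(\omega^{r/(r-2)}/y\big)^\alpha\Big\}$$

for both choices of $q$. All constants in this proof are absolute, and Lemma 5 gives the second term. □

*Proof of Corollary 1.* Take $K=p+1$, so that $1-e^{-K}>4/5$. If $n$ is a sufficiently large multiple of the right side of (1), then $\Delta(N)\le c_0$ and $2C\Delta(N)\le\epsilon/3$. Since $J\le2H_0$ on $\mathcal C$, Theorem 2 places $\widehat H/(1-\epsilon/3)$ between $H_0$ and $(1+\epsilon)H_0$ with the required probability.

Conversely, suppose that some $n\ge p\tau$ suffices, and put $y=n/(p\tau)$. For $\epsilon<c$, Theorem 3 gives $\Delta(n/p)\le\epsilon/c$. Thus

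$$y\ge(c/\epsilon)^2\log(e+y),\qquad y\ge\omega^{r/(r-2)}(c/\epsilon)^{1/\alpha}.$$

For $\epsilon\le c^2$, the first inequality implies $\log(e+y)\ge\log(1/\epsilon)$. This proves the lower bound in (1). If some $n<p\tau$ sufficed, then so would $\lceil p\tau\rceil$, which contradicts the first inequality for small $\epsilon$. □
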